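# Near-Optimal Denoiser Complexity for Weakly Convex Compressed Sensing MRI Reconstruction with Monotone Gradient-Driven Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gradient-driven denoisers turn compressed sensing (CS) MRI reconstruction with a learned prior into a smooth, possibly nonconvex, minimization problem. Solvers that learn the curvature of the prior need few denoiser calls in experiments, but their proved global rates are no better than that of the proximal gradient method. This paper determines, up to logarithmic factors, how many calls the unconstrained problem requires when the denoiser is monotone and has $d$ degrees of freedom, meaning that the trace of its Jacobian never exceeds $d$. Let the cost be $\rho$-weakly convex with $\rho\le1$, and let the forward model have norm at most one. Put $K=\Delta/\varepsilon^2$ for finding an $\varepsilon$-stationary point from an initial cost gap $\Delta$, or $K=1/\nu$ for minimizing under a Polyak–Łojasiewicz inequality with constant $\nu$, and put $J=1+\rho K$. We give a randomized method that needs $\tilde O(\min\{dJ,\sqrt{KJ}\})$ calls in expectation, whatever the image size. We prove a matching lower bound for all randomized methods, provided that $d\ge C\log^3K$ and the null space of the forward model has dimension at least $d$. The upper bound comes from a general theorem that bounds the gradient complexity of any smooth strongly convex function by the metric entropy of its sublevel sets.

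**Index Terms**—CS MRI, gradient-driven denoiser, degrees of freedom, oracle complexity, weak convexity, metric entropy.

## I. Introduction

Magnetic resonance imaging (MRI) measures Fourier samples of an image. Compressed sensing (CS) shortens the scan by collecting fewer samples and relying on a prior for the rest [2]. The image is recovered by solving

$$
\min_{x\in\mathbb C^N}\;F(x)\equiv\tfrac12\|Ax-y\|^2+f(x),\tag{1}
$$

where $A$ is the forward model, $y$ is the k-space data and $f$ is the regularizer. We absorb the trade-off parameter into $A$ and $y$, and identify $\mathbb C^N$ with $\mathbb R^{2N}$ through $\langle a,b\rangle=\Re(a^{\mathrm H}b)$.

When $f$ is a neural network, a solver can evaluate it but has no other useful description of it. We therefore count *calls*, each of which returns $f(x)$ and $\nabla f(x)$ at one point. Other computation, including work with $A$, is not counted.

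### A. Inverse Problems with Gradient-Driven Denoisers

A gradient-driven denoiser has the form $D(x)=x-\nabla f(x)$ [3], [4]. Hong et al. [1] brought these denoisers to CS MRI and proposed the complex quasi-Newton proximal method (CQNPM), which models the Hessian of $f$ by a scaled identity minus a rank-one matrix. In their experiments it was faster than the accelerated proximal gradient method. Related quasi-Newton and Krylov subspace solvers appear in [5], [6].

The analysis in [1] covers two tasks. We attach a number $K$ to each.

- **Stationarity.** Given $F(x_1)-F^*\le\Delta$, find $x$ with $\|\nabla F(x)\|\le\varepsilon$. Here $K=\Delta/\varepsilon^2$.
- **Minimization.** Under a Polyak–Łojasiewicz (PL) inequality with constant $\nu$, reduce $F-F^*$ by a given factor. Here $K=1/\nu$.

For both tasks, the bounds in [1] grow linearly in $K$, as do those for the proximal gradient method. The same is true of the stationarity bound for minimum mean squared error (MMSE) denoisers in [7]. These results leave open whether learning the structure of a denoiser can provably save calls, and by how much.

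### B. Oracle Complexity and Degrees of Freedom

Call $F$ $\rho$-weakly convex if $F+\frac\rho2\|\cdot\|^2$ is convex, and set

$$
J=1+\rho K .
$$

For general smooth functions, acceleration gives $\tilde O(\sqrt{KJ})$ calls [8]. Here and below, a tilde hides logarithmic factors. Matching lower bounds are known in several settings [9]–[11], on instances whose dimension is polynomial in $K$. Cutting-plane methods [12] give $\tilde O(NJ)$ calls, which grows with the image size. The convex case was recently settled for every ambient dimension [13]. Nonconvex problems in low dimension are studied in [14] and, with Hessian queries, in [15].

These bounds do not use the fact that $D$ removes noise. The classical measure of how much noise an estimator retains is its number of degrees of freedom [18],

$$
\operatorname{div}D(x)=\operatorname{tr}\big(I-\nabla^2f(x)\big).
$$

For an MMSE denoiser, this is the total posterior variance divided by the noise variance. MMSE denoisers and proximal mappings are also monotone [19].

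If $D$ is monotone and $\operatorname{div}D\le d$, then $\nabla^2f(x)$ has at most $2d$ eigenvalues below $1/2$. For quadratic $f$, conjugate gradients exploit such a spectrum [17]. For a nonlinear denoiser, the flat directions change from point to point and can together span the whole space. Work on Hessians of bounded trace [16] treats the opposite situation, with few large eigenvalues.

### C. Contributions and Roadmap

We show that the worst-case number of calls, for both tasks, is

$$
\tilde\Theta\big(\min\{\,dJ,\ \sqrt{KJ}\,\}\big).\tag{2}
$$

This holds for monotone denoisers with $\operatorname{div}D\le d$ when $\rho\le1$, $\|A\|\le1$, $d\ge C\log^3K$ and $\dim_{\mathbb R}\ker A\ge d$. Throughout, $c$ and $C$ denote positive absolute constants. Our contributions are the following.

- We bound the randomized gradient complexity of any smooth strongly convex function by the metric entropy of its sublevel sets. Up to logarithms, the accelerated rate and the cutting-plane rate are the two extreme cases of this bound.
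- We deduce the upper bound in (2). For convex $F$ it is $\tilde O(d)$, with no dependence on $N$ and only polylogarithmic dependence on conditioning. No continuity of the Hessian is assumed.
- We prove the lower bound in (2) for all randomized methods. Thus, up to logarithms, acceleration can be beaten exactly when $d<\sqrt{K/J}$. For $\rho=1$, the linear dependence on $K$ in [1] is optimal up to logarithms, even when $d$ is polylogarithmic.

Section II describes the method and Section III states its guarantees. Section IV gives the lower bound, and Section V discusses limitations. Proofs are in the appendices.

## II. Proposed Method

The outer loop is the inexact proximal point scheme, as in [8]. Set

$$
\mu=\rho+\frac1K=\frac JK,\qquad M=(1+2\mu)I+A^{\mathrm H}A,\qquad \kappa=\frac{\|M\|}{\mu}\ge2 .
$$

At the iterate $x_k$ define

$$
F_k(x)=F(x)+\mu\|x-x_k\|^2,\qquad G(u)=F_k(M^{-1/2}u).\tag{3}
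$$

Under the assumptions of Section III, $G$ is $1/\kappa$-strongly convex and $1$-smooth, meaning that $\nabla G$ is $1$-Lipschitz. One call gives $G$ and $\nabla G$.

**Algorithm 1: Paired Subspace Proximal Method**

For $k=1,2,\dots$, while $\nabla F(x_k)\ne0$:

1. Start from $M^{1/2}x_k$, where $G-G^*$ is at most $\|\nabla F(x_k)\|^2/(2\mu)$.
2. Apply Algorithm 2 repeatedly, $\lceil32\log(4\kappa^3)\rceil$ times, multiplying the bound on $G-G^*$ by $31/32$ each time.
3. Let $x_{k+1}$ be $M^{-1/2}$ times the result.

Algorithm 2 receives a point $u_0$ and a bound $\Delta'\ge G(u_0)-G^*$. Replacing $G$ by $G(u_0+\sqrt{\Delta'}\,\cdot)/\Delta'$, we may assume $u_0=0$ and $\Delta'=1$. The minimizer $u^*$ then has norm at most $R=\sqrt{2\kappa}$.

The algorithm maintains a subspace $V$ of flat directions, in which it runs a center-of-gravity method [12]. It also maintains a *pair* of images $U=(u^1,u^2)$, with cost $\bar G(U)=G(u^1)+G(u^2)$. Let $z\in V$ be the current center, $Z=(z,z)$ and $W=V^\perp\times V^\perp$. Given $\delta>0$, a *move* is a pair

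$$
U+t(Z-U)+w,\qquad 0\le t\le\tau\equiv4\delta,\quad w\in W.\tag{4}
$$

Short steps toward a center are familiar from linear coupling [23] and are combined with cutting planes in [13].

A subroutine, the probe, returns one of three objects:

- a *descent*, which is a move that lowers the cost;
- a *fork*, which is two low-cost moves that differ along a direction orthogonal to $V$;
- a *cut*, which is a vector in $V$ that separates $z$ from $u^*$ unless the cost is already small.

**Algorithm 2: Reduction of the Cost Gap**

*Parameter:* $\omega\ge1$. *Initialization:* budget $b=1$.

1. Set $\delta=1/(32b)$, $r=84\omega/\sqrt b$, $U=(0,0)$ and $V=\{0\}$. Let $\Omega\subset\mathbb R^b$ be the centered ball of radius $2R$.
2. Let $\theta$ be the centroid of $\Omega$, and let $z=\sum_{i\le\dim V}\theta_ie_i$, where $(e_i)$ is the orthonormal basis of $V$. Run Algorithm 3.
3. On a descent, replace $U$ by that move. If $\bar G(U)\le2G(0)-1/16$, return the better component of $U$.
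4. On a fork, replace $U$ by one of the two moves, chosen by a fair coin. Append the unit vector along which they differ to the basis of $V$. If now $\dim V=b$, *abort*: double $b$ and go to step 1.
5. On a cut $q$, let $\hat q\in\mathbb R^b$ list its coordinates, padded with zeros. Intersect $\Omega$ with $\{\theta':\langle\hat q,\theta'-\theta\rangle\le0\}$. If $q=0$, or if $\lceil3b\log(10R)\rceil$ cuts have been made since step 1, return $0$.
6. Go to step 2.

The pair and the coin serve to keep $V$ small. Both images take the same step toward $z$, so their difference keeps a record of every coin flip. Both images also stay nearly optimal. If there are few distinguishable nearly optimal images, their difference cannot record many bits, and so there cannot be many forks.

The probe solves weighted proximal problems. Let $\beta=\delta/(2r)$ and $\Gamma=26Rr/\delta$. For a direction $a$ and a tilt $v\in W$, define on $[0,\tau]\times W$

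$$
Q(t,w)=\bar G(U+ta+w)+\langle v,w\rangle+\frac{\beta}{8r}\|w\|^2 .
$$

We need an approximate minimizer in the sense that

$$
\|\nabla_wQ(t,w)\|\le\frac\beta4,\qquad (s-t)\,\partial_tQ(t,w)\ge-\frac\delta4\quad\text{for all }s\in[0,\tau].\tag{5}
$$

Below, $P_V$ and $P_W$ are orthogonal projections.

**Algorithm 3: Probe**

*Initialization:* $a=Z-U$ and $t_0=\delta/(20R)$.

1. Set $v=0$.
2. Find $(t,w)$ satisfying (5). Put $X=U+ta+w$ and $g=\nabla\bar G(X)$.
3. If $\|w\|\ge r$, multiply $(t,w)$ by $r/\|w\|$ and do the following.
   - If $t>2t_0$, set $a\leftarrow a+w/t$ and $t_0\leftarrow t$, and go to step 1.
   - Otherwise take the pairs $U+ta/2$ and $U+ta/2+w/2$. Keep the component in which they differ more. In the other component, give both pairs whichever of the two values has smaller $G$. Return them as a fork.
4. If $\bar G(X)\le\bar G(U)-\delta$, return the descent $X$.
5. If $v=0$, set $\bar g=g$. Otherwise set $\bar g\leftarrow(\beta\bar g+\|P_W\bar g\|\,g)/(\beta+\|P_W\bar g\|)$.
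6. If $\|P_W\bar g\|\le1/(4\Gamma)$, return the cut $q=P_V(\bar g^1+\bar g^2)$. Otherwise set $v=\beta P_W\bar g/\|P_W\bar g\|$ and go to step 2.

## III. Convergence Analysis

We state three assumptions and two lemmas, and then the upper bounds.

**Assumption 1 (Monotone denoiser with $d$ degrees of freedom).** The denoiser $D$ is Lipschitz, its potential $\psi=\frac12\|\cdot\|^2-f$ is convex, and $\operatorname{div}D\le d$ almost everywhere, where $d\ge1$.

**Assumption 2 (Weak convexity).** $F^*=\inf F$ is finite and $F$ is $\rho$-weakly convex, where $0\le\rho\le1$.

**Assumption 3 (PL inequality).** $\|\nabla F(x)\|^2\ge2\nu(F(x)-F^*)$ for all $x$.

Assumption 3 is used only for the minimization task. In the absence of constraints, it follows from the proximal PL inequality of [1] with the same $\nu$.

For a convex function $G$, let $\mathcal L_E=\{u:G(u)\le G^*+E\}$. Let $\mathcal N(\mathcal L,s)$ be the least number of balls of radius $s$ that cover $\mathcal L$. Define the *sublevel entropy*

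$$
\mathcal E_\omega(G)=\sup_{E>0}\ \log\mathcal N\big(\mathcal L_E,\ \omega\sqrt E\big).
$$

The normalization in Section II does not change it.

**Lemma 1 (Degrees of freedom bound the entropy).** Under Assumptions 1 and 2, the function $G$ in (3) satisfies $\mathcal E_{12}(G)\le Cd\log\kappa$.

**Lemma 2 (Probe).** Let $G$ be $1$-smooth and $1/\kappa$-strongly convex, with $\|u^*\|\le R$. Suppose $\bar G(U)\le2G^*+3$, $\|z\|\le2R$, $\delta\le1/32$ and $r\ge\sqrt\delta$. Then Algorithm 3 makes $O((r/\sqrt\delta)\log^4\Gamma)$ calls and returns one of the following.

- A move with cost at most $\bar G(U)-\delta$.
- Two moves with the same $t$ and with costs at most $\bar G(U)+\delta$. They agree in one component and differ in the other by a vector of $V^\perp$ of norm at least $r/3$.
- A vector $q\in V$ with $\|q\|\le5$ and $\langle q,z-u^*\rangle\ge\bar G(U)-2G^*-3/4$.

Appendices A and B prove the lemmas. The next result does not involve denoisers.

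**Theorem 1 (Entropy bound).** Let $G$ be any $1$-smooth, $1/\kappa$-strongly convex function on a Euclidean space, with $\kappa\ge2$. Let $\omega\ge1$ and $\mathcal E=\mathcal E_\omega(G)$. Given a point with cost gap at most $\Delta'$, Algorithm 2 returns a point with gap at most $31\Delta'/32$. Its expected number of calls is

$$
O\Big(\omega\,(1+\mathcal E)\,\log^5\big(\kappa\,\omega\,(1+\mathcal E)\big)\Big).
$$

A deterministic variant satisfies the same bound with the leading factor $1+\mathcal E$ replaced by $(1+\mathcal E)^{3/2}$.

The output is always correct, and the algorithm does not need to know $\mathcal E$. For $\omega=\sqrt{2\kappa}$ the entropy is zero, and the bound is the accelerated rate $\tilde O(\sqrt\kappa)$. For $\omega=1$ in dimension $n$, the entropy is $O(n\log\kappa)$, and the bound is the cutting-plane rate $\tilde O(n)$.

**Theorem 2 (Upper bounds).** Let Assumptions 1 and 2 hold, and put $\Lambda=\log(2d\kappa)$. Run Algorithm 1 with $\omega=12$ if $d\le\sqrt\kappa$, and with $\omega=\sqrt{2\kappa}$ otherwise. Each iteration makes $O(\min\{d,\sqrt\kappa\}\,\Lambda^7)$ calls in expectation. Moreover:

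- If $F(x_1)-F^*\le\Delta$ and $K=\Delta/\varepsilon^2$, an iterate with $\|\nabla F\|\le\varepsilon$ appears within $\lceil18J\rceil$ iterations.
- If Assumption 3 holds and $K=1/\nu$, then $F(x_{k+1})-F^*\le e^{-k/(10J)}\big(F(x_1)-F^*\big)$.

Appendices C and D give the proofs. When $\|A\|\le1$ and $K\ge1$, we have $\kappa\le6K/J$, which gives the upper bound in (2). In the bound $\tilde O(dJ)$, the norm of $A$ enters only through $\Lambda$.

## IV. Lower Bound

A hard instance must force about $J$ expensive steps in sequence. The chain of [9] uses a new direction for each step, so it does not fit in $d$ dimensions. We reuse a few blocks of coordinates, in the manner of a binary counter. Each step requires finding a hidden key by minimizing a convex function.

### A. The Hard Instances

Fix integers $S\ge1$ and $m\ge m_0S^2$, where $m_0$ is a large absolute constant.

*The tree.* Let $T_0$ be a single leaf. The root of $T_s$ has a leaf as its right child. Its left child is a node whose two subtrees are copies of $T_{s-1}$. Both new nodes have weight $2^s$. Here "node" always means an internal node.

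We use $T_S$. Its nodes lie at depths $j=1,\dots,2S$, and all nodes at depth $j$ have the same weight $w_j$, which is nonincreasing in $j$. Number its $n=2^{S+1}-2$ nodes from left to right (in-order), and likewise its $n+1$ leaves. The root is node $n$. The path to leaf $i$ turns right at node $i-1$ and left at node $i$, when these nodes exist. Node $i$ has depth $j(i)$ and weight $\bar w_i=w_{j(i)}$.

*The function.* A point of the box $\mathcal B=([0,1]^m)^{2S}$ consists of registers $x^1,\dots,x^{2S}$, one for each depth. We use the norms

$$
|v|=\frac{\|v\|_2}{\sqrt m},\qquad \|x\|^2=\sum_jw_j|x^j|^2 .
$$

Each node $i$ has an independent key $u_i$, uniform on $\{1/m,2/m,\dots,1\}^m$. Let $r_0=1/100$. Let $\chi(s)$ equal $1$ for $s\le r_0$, equal $0$ for $s\ge2r_0$, and equal $\cos^2\big(\frac\pi2(s/r_0-1)\big)$ in between. Define

$$
a_i(x)=\chi\big(|x^{j(i)}-u_i|\big),\qquad 
\ell_i(x)=3\sum_{l=i}^n\bar w_l+\bar w_i\|x^{j(i)}-u_i\|_\infty^2,\qquad \ell_{n+1}=0 .
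$$

Walk down from the root, turning right at node $i$ with probability $a_i(x)$, and pay $\ell_i(x)$ on reaching leaf $i$. Let $\phi(x)$ be the expected payment.

Embed $\mathcal B$ in $\ker A$ by a linear isometry, take $y=0$, and set

$$
f(x)=\min_{p\in\mathcal B}\ \frac{\phi(p)}{\gamma}+\frac12\|x-p\|^2,\qquad \gamma\ge C_1m^2,\tag{6}
$$

where $C_1$ is a large absolute constant. The denoiser $D(x)$ is the minimizer in (6).

### B. Hardness

Let $\operatorname{sl}(x)$ be the supremum of $\max\{0,-\phi'(x;h)\}/\|h\|$ over directions $h$ that are feasible for $\mathcal B$.

**Lemma 3 (Geometry).** For every choice of keys, $\phi$ is $CS^2$-weakly convex on $\mathcal B$ and has minimum $0$. It satisfies $\phi\le8S2^S$ and $\phi\le CS^52^S\operatorname{sl}^2$. If $a_n(x)=0$, then $\phi(x)\ge2^S$ and $\operatorname{sl}(x)\ge c/S^2$.

**Lemma 4 (Hidden keys).** Suppose a method makes at most $c\,2^Sm/\log m$ calls to (6). Then, with probability at least $3/4$, its output $x$ satisfies $a_n(D(x))=0$.

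**Theorem 3 (Lower bound).** Let $K\ge C$, $0\le\rho\le1$, $d\ge C\log^3K$ and $\Delta>0$. Let $A$ satisfy $\dim_{\mathbb R}\ker A\ge d$, and let $y=0$. Consider any randomized method that makes at most

$$
\frac{c\,\min\{dJ,\sqrt{KJ}\}}{\log^{11}K}
$$

calls. There is a regularizer $f$ for which Assumptions 1–3 hold with $\nu=1/K$ and $F(0)-F^*=\Delta$, and for which, with probability at least $3/4$, the output $x$ satisfies both

$$
\|\nabla F(x)\|^2>\frac\Delta K\qquad\text{and}\qquad F(x)-F^*\ge\frac{c\,\Delta}{\log K}.
$$

Appendices E–G give the proofs. The first inequality is failure at the stationarity task. The second is failure at the minimization task for every relative accuracy below $c/\log K$. By Markov's inequality, a bound of the same order holds for the expected number of calls of a method that always succeeds. Theorems 2 and 3 therefore give (2).

## V. Conclusion and Future Work

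For monotone gradient-driven denoisers, ill-conditioning and nonconvexity have different costs. Ill-conditioning can be overcome with about $d$ calls, whatever the image size. In the worst case, nonconvexity forces this price to be paid about $J$ times, by any method. Several limitations remain.

- **Practical solvers.** The constants and logarithmic factors are large, the arithmetic is exact, and we report no experiments. We use only a bound on the number of cuts, so a polynomial-time rule such as [22] can replace the centroid. The results do not explain the observed speed of CQNPM itself.
- **Assumptions.** We treat the unconstrained problem and require a global bound on the divergence. Theorem 1 needs only an entropy bound, which may hold for denoisers that violate Assumption 1.
- **Deterministic methods.** Theorem 1 yields a deterministic method with $\tilde O(d^{3/2}J)$ calls. We do not prove a matching lower bound for it.

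## Appendix A: Proof of Lemma 1

Let $\xi$ be a standard Gaussian vector. Stein's identity gives $\frac{\mathrm d}{\mathrm d\sigma}\mathbb E\psi(x+\sigma\xi)=\sigma\,\mathbb E\operatorname{div}D(x+\sigma\xi)\le\sigma d$.

We have $G=\frac12\|\cdot\|^2-\tilde\psi$, where $\tilde\psi(u)$ is $\psi(M^{-1/2}u)$ plus an affine function. Both $G$ and $\tilde\psi$ are convex, so both are $1$-smooth. Since $M\succeq I$, the vector $\xi$ is distributed as $M^{-1/2}\xi$ plus an independent centered Gaussian vector. Jensen's inequality therefore gives

$$
\mathbb E\tilde\psi(u+\sigma\xi)\le\tilde\psi(u)+d\sigma^2/2.\tag{7}
$$

Fix $E>0$, $u\in\mathcal L_E$ and $s=12\sqrt E$. Let $v_1,\dots,v_n\in\mathcal L_E\cap B(u,s)$ be $s/2$-separated, and put $p_i=\nabla\tilde\psi(v_i)=v_i-\nabla G(v_i)$. Since $\|\nabla G(v_i)\|\le\sqrt{2E}\le s/8$, the $p_i$ are $s/4$-separated. By convexity and smoothness,

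$$
\tilde\psi(u+\sigma\xi)\ge\tilde\psi(v_i)+\langle p_i,u+\sigma\xi-v_i\rangle\ge\tilde\psi(u)-s^2/2+\sigma\langle p_i,\xi\rangle .
$$

Taking $\sigma=s/\sqrt d$ in (7) yields $\mathbb E\max_i\langle p_i,\xi\rangle\le s\sqrt d$. Sudakov's inequality [24] states that this expectation is at least $c\eta\sqrt{\log n}$ for $\eta$-separated vectors. Hence $n\le e^{Cd}$.

The same bound holds for every radius $s'\ge s$. Indeed, contraction toward $u$ by the factor $s/s'$ maps the convex set $\mathcal L_E$ into itself. So $\mathcal L_E\cap B(u,s')$ is covered by $e^{Cd}$ balls of radius $s'/2$ centered in $\mathcal L_E$. Since $\mathcal L_E\subset B(u^*,\sqrt{2\kappa E})$, we reach radius $s$ after $\lceil\log_2\sqrt\kappa\rceil$ halvings. ∎

## Appendix B: Proof of Lemma 2

Let $U^*=(u^*,u^*)$. The hypotheses give $\|\nabla\bar G(U)\|\le\sqrt6$ and $\|U-U^*\|\le\sqrt3R$, so $\|Z-U\|\le6R$. We maintain

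$$
a\in Z-U+W,\qquad \bar G(U+t_0a)\le\bar G(U)+\delta.\tag{8}
$$

Initially this follows from smoothness, since $\|t_0a\|\le0.3\delta$. Each update of $a$ more than doubles $t_0$, and $t_0\le\tau$. So there are $O(\log R)$ updates, and their total length is at most $20Rr/\delta$. In particular, $\|a\|\le\Gamma$.

*Solving (5).* The function $Q(t,\cdot)$ is $2$-smooth and $\delta/(8r^2)$-strongly convex. Its minimizer $w(t)$ has norm at most polynomial in $\Gamma$, and $1/\delta\le\Gamma^2$. The accelerated gradient method [20] therefore finds $w$ within $\delta/(8\Gamma)$ of $w(t)$ in $O((r/\sqrt\delta)\log\Gamma)$ calls. This $w$ satisfies the first condition in (5).

The function $Q_0(t)=Q(t,w(t))$ is convex and $\Gamma^2$-smooth, and $|\partial_tQ(t,w)-Q_0'(t)|\le\delta/8$. Accept $t=0$ if $\partial_tQ\ge-\delta/4$ there. Accept $t=\tau$ if $\partial_tQ\le\delta/4$ there. Otherwise bisect on the sign of $\partial_tQ$ until $|\partial_tQ|\le\delta/4$. At every rejected point the sign agrees with that of $Q_0'$, so the bisection stops after $O(\log\Gamma)$ steps. Step 2 thus costs $O((r/\sqrt\delta)\log^2\Gamma)$ calls.

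*The case $\|w\|\ge r$.* By (5) and $\|v\|\le\beta$, we have $t\langle g,a\rangle\le\delta/4$ and

$$
\langle g,w\rangle\le\beta\|w\|-\frac\beta{4r}\|w\|^2+\frac\beta4\|w\|\le\beta\|w\|.
$$

Convexity gives $\bar G(X)\le\bar G(U)+\delta/4+\beta\|w\|$. After the rescaling in step 3,

$$
\bar G(U+ta+w)\le\bar G(U)+\delta/4+\beta r\le\bar G(U)+\delta .
$$

So an update of $a$ preserves (8).

If $t\le2t_0$, both pairs in step 3 cost at most $\bar G(U)+\delta$, by convexity and (8). They differ by $w/2$, so in one component they differ by at least $r/(2\sqrt2)>r/3$. Using the better value in the other component increases neither cost. Both pairs remain moves, because $W$ is a product space.

*The case $\|w\|<r$.* Now (5) gives $\|P_Wg+v\|\le\beta/2$. Suppose step 4 does not return, and let $\lambda$ be the tangent plane of $\bar G$ at $X$. For all $s\in[0,\tau]$,

$$
\lambda(U+sa)\ge\bar G(U)-\delta-\tfrac\delta4-\tfrac32\beta r=\bar G(U)-2\delta.\tag{9}
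$$

Step 5 takes convex combinations, so $\bar g$ is the gradient of an affine function $\lambda\le\bar G$ that satisfies (9). For $v\ne0$, that step replaces $P_W\bar g$ by

$$
\frac{\|P_W\bar g\|}{\beta+\|P_W\bar g\|}\,(v+P_Wg),
$$

which at least halves its norm. The first value has norm at most $\beta/2\le1$. So step 2 runs $O(\log\Gamma)$ times between updates of $a$, and the bound on calls follows.

*The cut.* From $\lambda(U)\le\bar G(U)$ and (9) at $s=\tau$, we get $\lambda(U+a)\ge\bar G(U)-2\delta/\tau$. Since $\lambda(U^*)\le2G^*$,

$$
\langle\bar g,U+a-U^*\rangle\ge\bar G(U)-2G^*-\tfrac12 .
$$

The vector $U+a-U^*$ equals $(z-P_Vu^*,z-P_Vu^*)$ plus an element of $W$ of norm at most $20Rr/\delta+\sqrt2R\le\Gamma$. That element contributes at most $1/4$ to the inner product. This proves the inequality for $q$.

Finally, evaluate $\lambda\le\bar G$ at $U+\bar g-\nabla\bar G(U)$. Smoothness and (9) at $s=0$ give $\|\bar g-\nabla\bar G(U)\|\le2\sqrt\delta$. Hence $\|\bar g\|\le3$ and $\|q\|\le5$. ∎

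## Appendix C: Proof of Theorem 1

Consider one attempt with budget $b$. It has at most $b$ forks, and each raises the cost by at most $\delta=1/(32b)$. At every probe, therefore,

$$
2G(0)-\tfrac1{16}<\bar G(U)\le2G(0)+\tfrac1{32}.\tag{10}
$$

So Lemma 2 applies, and there are at most $3b$ descents. The upper bound in (10) also holds after the last move, so both images always lie in $\mathcal L_3$. The attempt makes $O(b\log R)$ probes, with $r/\sqrt\delta=O(\omega)$. It thus costs

$$
O\big(\omega b\log^5(\kappa\omega b)\big)\quad\text{calls}.\tag{11}
$$

*Correctness.* A point returned in step 3 has gap at most $31/32$. To treat step 5, suppose $G(0)-G^*>31/32$. By (10) and Lemma 2, every cut satisfies $\langle q,z-u^*\rangle>1$, so $q\ne0$.

Let $\theta_i^*=\langle u^*,e_i\rangle$ for each basis vector created during the attempt, and let the other coordinates of $\theta^*$ be zero. Then $\langle\hat q,\theta-\theta^*\rangle>1$ for every cut. Since $\|\hat q\|\le5$, the set $\Omega$ always contains $B(\theta^*,1/5)$. Its volume is thus at least $(10R)^{-b}$ times the initial volume.

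By Grünbaum's theorem [21], a halfspace whose boundary passes through the centroid retains at most a fraction $1-1/e$ of the volume. Since $(1-1/e)^3<1/e$, fewer than $3b\log(10R)$ cuts occur. Hence step 5 returns $0$ only if $G(0)-G^*\le31/32$.

*Probability of an abort.* Let $\pi$ be the product of the factors $1-t$ over the moves made so far. There are at most $4b$ moves, each with $t\le1/(8b)$, so $\pi\ge1/2$. Put

$$
\zeta=(u^1-u^2)/\pi .
$$

By (4), a move changes $\zeta$ only by a vector in the current $V^\perp$. So $\langle\zeta,e_i\rangle$ never changes after fork $i$. At that fork, its two possible values differ by at least $r/3=28\omega/\sqrt b$.

Fix a vector $v$. Call coin $i$ *far* if it selects the value farther from $\langle v,e_i\rangle$, with ties broken by a fixed rule. Both values and $e_i$ are determined before the flip, so these events are independent fair bits. If the attempt ends early, pad the sequence with extra fair bits. Each far coin contributes at least $196\omega^2/b$ to $\|\zeta-v\|^2$. So an abort with $\|\zeta-v\|^2\le48\omega^2$ requires fewer than $b/4$ far coins among $b$. By Hoeffding's inequality, this has probability at most $e^{-b/8}$.

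The set $\mathcal L_3-\mathcal L_3$ is convex and contains $0$, so $\zeta\in2(\mathcal L_3-\mathcal L_3)$. This fixed set is covered by $e^{2\mathcal E}$ balls of squared radius $48\omega^2$. A union bound over their centers gives

$$
\Pr(\text{abort})\le e^{2\mathcal E-b/8}.
$$

Budget $b\ge2$ is therefore reached with probability at most $\min\{1,e^{2\mathcal E-b/16}\}$. Summing (11) over powers of two proves the expected bound.

*Deterministic variant.* Take $\delta=1/32$ and $r=84\omega\sqrt b$. At a fork, enlarge $V$ but leave $U$ unchanged. The correctness proof is the same, and (11) gains a factor $\sqrt b$.

An abort produces $b$ segments in $\mathcal L_3$, parallel to $e_1,\dots,e_b$, of length at least $r/3$. Choose a random endpoint of each segment and average them. The average lies in $\mathcal L_3$. Its $i$th coordinate depends only on the $i$th choice and takes two values at least $28\omega/\sqrt b$ apart. The preceding count now gives $1\le e^{\mathcal E-b/8}$. So no abort occurs once $b>8\mathcal E$. ∎

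## Appendix D: Proof of Theorem 2

The function $F_k$ is $\mu$-strongly convex and $\kappa\mu$-smooth. An iteration applies Algorithm 2 $O(\log\kappa)$ times. Its cost follows from Theorem 1, using Lemma 1 when $\omega=12$ and $\mathcal E=0$ when $\omega=\sqrt{2\kappa}$.

At the end of the iteration, the gap of $F_k$ is at most $\|\nabla F(x_k)\|^2/(8\mu\kappa^3)$. Put $\eta=\|\nabla F_k(x_{k+1})\|$ and $s=\|x_{k+1}-x_k\|$. Smoothness gives

$$
2\kappa\eta\le\|\nabla F(x_k)\|=\|\nabla F_k(x_k)\|\le\eta+\kappa\mu s .
$$

So $\eta\le\mu s$, and hence $\|\nabla F(x_{k+1})\|\le3\mu s$. Strong convexity of $F_k$ then gives

$$
F(x_k)-F(x_{k+1})\ge\mu s^2-\eta s+\frac\mu2s^2\ge\frac{\|\nabla F(x_{k+1})\|^2}{18\mu}.
$$

Summing over $k$ and using $\mu K=J$ proves the first claim. Under Assumption 3, each iteration divides $F-F^*$ by at least $1+1/(9J)\ge e^{1/(10J)}$. This proves the second. ∎

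## Appendix E: Proof of Lemma 3

*Weights and costs.* The weight sequence of $T_s$ is that of $T_{s-1}$ followed by $2^s$, written twice. Hence $\bar w_{i+1}\le2\bar w_i$, and the total weight of $T_s$ is $s2^{s+1}$. It follows that

$$
\bar w_i\le\ell_i-\ell_{i+1}\le4\bar w_i .
$$

So $0\le\phi\le8S2^S$. Also $\phi=0$ where $a_n=1$, and $\phi\ge\ell_n\ge2^S$ where $a_n=0$.

Let $B_i$ be the expected payment after turning left at node $i$, minus that after turning right. Then $\bar w_i\le B_i\le8S\bar w_i$.

If leaf $i\le n$ lies below a node of depth $j$, then node $i$ or node $i-1$ belongs to that node's subtree. Therefore

$$
\bar w_i\le2w_j.\tag{12}
$$

*Derivatives.* Primes denote derivatives in a direction $h$. Since $|\chi'|=(\pi/r_0)\sqrt{\chi(1-\chi)}$, a node $i$ of depth $j$ satisfies

$$
|a_i'|\le C\sqrt{a_i(1-a_i)}\,|h^j|,\qquad |a_i''|\le C|h^j|^2 .
$$

Let $P_i$ and $\pi_i$ be the probabilities of reaching node $i$ and leaf $i$. Then $\pi_i\le P_i$ and

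$$
\phi'=\sum_{i\le n}\big(-P_iB_ia_i'+\pi_i\ell_i'\big).\tag{13}
$$

The term of a node $i$ of depth $j$ has absolute value at most

$$
P_iw_j\big(CS|h^j|+2\|h^j\|_\infty\big).\tag{14}
$$

*Weak convexity.* Along a segment, each $\pi_i$ has a Lipschitz derivative and each $\ell_i$ is convex. So, as distributions,

$$
\phi''=\sum_i\pi_i''\ell_i+\sum_i\big(2\pi_i'\ell_i'+\pi_i\ell_i''\big).
$$

For the first sum, freeze the payments. Let $H$ be the expected payment from a node of depth $j$, so that $H=aH_{\rm R}+(1-a)H_{\rm L}$ in terms of its children. Then

$$
H'=-a'B+aH_{\rm R}'+(1-a)H_{\rm L}',
$$

$$
H''=-a''B+2a'(H_{\rm R}'-H_{\rm L}')+aH_{\rm R}''+(1-a)H_{\rm L}''.
$$

By induction, $|H'|\le CS\sum_{j'\ge j}w_{j'}|h^{j'}|$. At the root, therefore,

$$
|H''|\le CS\sum_{j\le j'}w_{j'}|h^j||h^{j'}|\le CS\Big(\sum_j\sqrt{w_j}\,|h^j|\Big)^2\le CS^2\|h\|^2 .
$$

For the second sum, write $\ell_i=\text{const}+\bar w_i\varrho^2$, where $\varrho\in[0,1]$ is convex. Where $\pi_i>0$,

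$$
2\pi_i'\ell_i'+\pi_i\ell_i''\ge\bar w_i\big(4\pi_i'\varrho\varrho'+2\pi_i\varrho'^2\big)\ge-2\bar w_i\,\pi_i'^2/\pi_i .
$$

Where $\pi_i=0$, also $\pi_i'=0$, and the term is nonnegative.

We have $\pi_i'/\pi_i=\sum_j\eta_j$, where $\eta_j$ is the logarithmic derivative of the probability of the turn taken at depth $j$. Over the random walk, $\mathbb E\eta_j^2\le C|h^j|^2$. By (12) and the Cauchy–Schwarz inequality,

$$
\sum_{i\le n}\bar w_i\frac{\pi_i'^2}{\pi_i}\le4S\sum_jw_j\,\mathbb E\eta_j^2\le CS\|h\|^2 .
$$

Thus $\phi''\ge-CS^2\|h\|^2$.

*Slope.* Follow the path that turns right exactly when $a_i\ge1/2$. Let $\epsilon_j=\min\{a_i,1-a_i\}$ for its node $i$ of depth $j$. Put $\epsilon_0=c/S^4$ and $\bar\epsilon=\min\{\epsilon_0,\max_{j\ge1}\epsilon_j\}$.

Take a node $i$ on this path, of depth $j$, such that $\epsilon_{j'}\le\bar\epsilon$ for $1\le j'<j$. Then $P_i\ge1-2S\bar\epsilon\ge1/2$. Move only register $j$, in the direction $h^j=u_i-x^j$. This direction is feasible, and

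$$
\|h\|\le\sqrt{w_j}\le w_j,\qquad a_i'\ge\sqrt{\epsilon_j},\qquad \ell_i'=-2w_j\|h^j\|_\infty^2 .
$$

The other nodes of depth $j$ have total probability at most $2S\bar\epsilon$. So (13) and (14) give

$$
\operatorname{sl}(x)\ge\tfrac12\sqrt{\epsilon_j}+2\pi_i\|h^j\|_\infty^2-CS^2\bar\epsilon.\tag{15}
$$

Choose the constant in $\epsilon_0$ so that $CS^2\bar\epsilon\le\min\{\sqrt{\bar\epsilon}/4,\ r_0^2/2\}$. Applying (15) at the first depth with $\epsilon_j\ge\bar\epsilon$ gives $\operatorname{sl}(x)\ge\sqrt{\bar\epsilon}/4$. There are three cases.

- If $\bar\epsilon=\epsilon_0$, then $\operatorname{sl}(x)\ge c/S^2$.
- If $\bar\epsilon<\epsilon_0$ and the path ends at a leaf $i\le n$, apply (15) at node $i$. The path turns left there, so $\|h^j\|_\infty\ge r_0$. Also $\pi_i\ge1/2$. Hence $\operatorname{sl}(x)\ge r_0^2/2$.
- Otherwise the path turns right at the root, and $1-a_n=\bar\epsilon$. Then $\phi(x)\le8S2^S\bar\epsilon\le128S2^S\operatorname{sl}(x)^2$.

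In every case $\phi\le CS^52^S\operatorname{sl}^2$. The third case cannot occur when $a_n(x)=0$. ∎

## Appendix F: Proof of Lemma 4

*Replies are local.* Let $\bar x$ be the projection of a query $x$ onto $\mathcal B$, and let $p=D(x)$. Test the optimality of $p$ in the direction $h$ that moves only register $j$, with $h^j=\bar x^j-p^j$. Using (14) and $S\le\sqrt m$,

$$
w_j|h^j|^2\le\langle x-p,h\rangle\le\phi'(p;h)/\gamma\le Cw_j\sqrt m\,|h^j|/\gamma .
$$

So $\|p-\bar x\|_\infty\le Cm/\gamma\le1/m$. The reply can therefore be computed by minimizing (6) over

$$
\mathcal U(x)=\{p\in\mathcal B:\|p-\bar x\|_\infty\le1/m\}.
$$

Say that $x$ *hits* node $i$ if $|\bar x^{j(i)}-u_i|\le3r_0$. If it does not, then $a_i=0$ on $\mathcal U(x)$. A hit requires at least $3m/4$ coordinates of the key to lie within $6r_0$ of those of the register. For fixed $x$, each does so independently with probability at most $1/4$. By Hoeffding's inequality, a fixed query hits a given node with probability at most $e^{-m/2}$.

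*A simulation in stages.* Fix the random seed of the method, and treat its output as a last query. In stage $i$, set $a_l\equiv0$ for all $l\ge i$, and answer by minimizing over $\mathcal U(x)$. When a query hits node $i$, the stage ends and that query becomes the first query of stage $i+1$.

In stage $i$, only leaves $1,\dots,i$ can be reached. So the replies depend only on $u_1,\dots,u_{i-1}$ and on the function $p\mapsto\|p^{j(i)}-u_i\|_\infty$ on $\mathcal U(x)$.

*Each stage is probably long.* Let $q=\lfloor cm/\log m\rfloor$. Condition on the history before stage $i$, and write $u=u_i$. Let the stage run for $q$ replies, regardless of hits. We show that one of these $q$ queries hits node $i$ with probability at most $1/10$. Controlling near ties by random offsets is an idea from [13].

For a query whose projected register is $v$, call coordinate $l$ *active* if $|v(l)-u(l)|\ge\|v-u\|_\infty-2/m$. Only active coordinates can attain the maximum on $\mathcal U(x)$. Record the triple $(\text{time},l,u(l))$ when $l$ first becomes active. This list determines all replies, and hence all queries.

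To bound its length, consider the run in which coordinate $l$ is omitted from the maximum. Its queries and its maxima $M_t$ are independent of $u(l)$. The actual run makes the same queries up to and including the time $t$ at which $l$ first becomes active. At that time, either $l$ is the unique maximizer or

$$
M_t-2/m\le|v_t(l)-u(l)|\le M_t .
$$

For each $t$ and $l$, this event has probability at most $6/m$. Each query has at most one unique maximizer. So the expected length of the list is at most $7q$.

With probability at least $19/20$, the list has at most $140q$ entries. There are at most $(m^3+1)^{140q}$ such lists, and each determines $q$ queries. The probability of a hit is therefore at most

$$
\tfrac1{20}+q\,(m^3+1)^{140q}e^{-m/2}\le\tfrac1{10},
$$

for $c$ small and $m_0$ large.

*Conclusion.* Suppose there are at most $qn/2$ queries. To finish all stages, more than $n/2$ of them must end with fewer than $q$ replies. By Markov's inequality, this has probability at most $1/5$.

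Queries made before stage $l$ are independent of $u_l$. So the probability that some query hits a node before that node's stage is at most $qn^2e^{-m/2}\le1/20$. Outside these two events, the simulated replies are the true replies and no query hits the root. Since $n\ge2^S$, the lemma follows. ∎

## Appendix G: Proof of Theorem 3

By Lemma 3, $\phi/\gamma$ is weakly convex with constant $\alpha=CS^2/\gamma\le1/2$. The potential $\psi$ of (6) is the convex conjugate of the $(1-\alpha)$-strongly convex function $\phi/\gamma+\frac12\|\cdot\|^2$ on $\mathcal B$. So $\psi$ is convex and $D=\nabla\psi$ is $(1+2\alpha)$-Lipschitz. Hence $F$ is $2\alpha$-weakly convex. The range of $D$ spans at most $2Sm$ dimensions, so $\operatorname{div}D\le4Sm$.

The cost $F$ is the sum of $f$ on the span of $\mathcal B$ and a quadratic form with Hessian at least $I$ on the orthogonal complement. It therefore suffices to check the PL inequality and the two failure inequalities on that span. There, with $p=D(x)$,

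$$
\|\nabla F(x)\|\ge\frac{\operatorname{sl}(p)}\gamma,\qquad F(x)=\frac{\phi(p)}\gamma+\frac12\|\nabla F(x)\|^2.\tag{16}
$$

Also $F^*=0$ and $F(0)\le8S2^S/\gamma$.

Put $K_0=C\gamma S^52^S$. By (16) and Lemma 3, the PL inequality holds with $\nu=1/K_0$. Whenever $a_n(p)=0$, we also have

$$
\|\nabla F(x)\|^2>\frac{F(0)}{K_0},\qquad F(x)\ge\frac{F(0)}{8S}.
$$

By Lemma 4 and averaging, some fixed choice of keys forces these inequalities with probability at least $3/4$.

To obtain a prescribed $\Delta$, replace $f$ by $s^2f(\cdot/s)$, which preserves all other parameters. The factor $s$ must not reveal the keys, so we choose it from the bound above, by $8s^2S2^S/\gamma=\Delta$. The two inequalities then hold with $\Delta$ in place of $F(0)$. To make the initial gap exactly $\Delta$, add $\sqrt{2(\Delta-F(0))}\,e$ to the embedded box, where $e\in\ker A$ is a fixed unit vector orthogonal to its span. This translation depends only on the reply at $0$, so it can be simulated with one extra call. It remains to choose the parameters.

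*The case $\rho K\ge C_2$,* with $C_2$ a large constant. Let $S\ge1$ be the largest integer with $C_2S^92^S\le2\rho K$. Set

$$
\gamma=\frac{C_1m_0^2S^4}{\rho},\qquad m=\Big\lfloor\min\Big\{\frac d{4S},\sqrt{\frac\gamma{C_1}}\Big\}\Big\rfloor ,
$$

taking $m_0$ to be an integer. Since $S\le\log_2K$ and $d\ge C\log^3K$, we have $m\ge m_0S^2$. Also $4Sm\le d$, $2\alpha\le\rho$ and $K_0\le K$. Finally,

$$
2^S\ge\frac{c\rho K}{\log^9K},\qquad m\ge\frac{c\min\{d,\rho^{-1/2}\}}{\log K},\qquad m\le K .
$$

Since $\rho K\ge J/2$, Lemma 4 gives the stated number of calls.

*The case $\rho K<C_2$.* Here $J=O(1)$. Use one register of weight $1$, one key $u$, and the convex function $\phi(x)=\|x-u\|_\infty^2$. Take $\gamma=cK$ and $m=\lfloor\min\{d/2,\sqrt{\gamma/C_1}\}\rfloor$. Then $F$ is convex and $\operatorname{div}D\le m$.

We have $\phi\le1$, and moving toward $u$ shows that $\operatorname{sl}^2\ge4\phi$. So (16) gives the PL inequality with $\nu=1/K$. The locality and single-stage arguments of Appendix F apply unchanged. After $cm/\log m$ calls, the output satisfies $\phi(D(x))\ge4r_0^2$ with probability at least $9/10$. Rescale with $s^2/\gamma=\Delta$ and translate as above. Both failure inequalities then follow from (16). ∎
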